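\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks[1]

\def\Ec{{\mathbb E}}
\def\Rc{{\mathbb R}}
\def\Lc{{\mathcal L}}
\def\Tc{{\mathcal T}}
\def\Bc{{\mathcal B}}
\def\rt{\widetilde{\rho}}
\def\Wm{W_{\max}}
\def\norm#1{\|#1\|}
\def\bF#1{\|#1\|_F}
\def\BF#1{\|#1\|_F^2}

\title{On the square-root acceleration of the relaxed greedy randomized Kaczmarz method with constant Polyak momentum for solving matrix equation $AXB=C$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Polyak's momentum speeds up greedy randomized Kaczmarz methods in experiments. Yet the existing theorems need a momentum parameter close to zero, and their convergence factors are worse than the factor without momentum. We prove that the PmRGRK iteration of Wu, Zhou, and Tian, with one index pair per step and with constant step-size and momentum parameter, attains an accelerated rate on every consistent equation $AXB=C$ if the index pairs are suitably sampled. We use a geometrically decreasing greedy tolerance, a new probability distribution on the greedy set, and a small random perturbation of the initial guess. With high probability, the squared error then decays with convergence factor equal to the momentum parameter. Up to logarithmic factors, $\sqrt{d/\mu}$ iterations suffice, where $d={\rm rank}(A)\,{\rm rank}(B)$ and $1-\mu$ is the convergence factor of the maximal distance rule. The previous bound for this iteration is $1/\rt$, where $\rt\leq\min\{\mu,1/d\}$. We also show that the order $\sqrt{d/\mu}$ cannot be improved by any run of the iteration that starts at rest and keeps its residuals bounded.
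\end{abstract}

\section{Introduction}\label{sec:intro}

This paper concerns row-action solvers for the consistent matrix equation
\begin{equation}\label{eq:AXB}
AXB=C,
\end{equation}
where $A\in\Rc^{m\times n}$, $B\in\Rc^{n\times p}$, $C\in\Rc^{m\times p}$, and $m,p\geq n$. We seek the solution $X^\ast=A^\dag CB^\dag$ of least Frobenius norm. The rows $a_i^T$ of $A$ and the columns $b_j$ of $B$ are assumed to be nonzero. For an index pair $\nu=(i,j)\in[m]\times[p]$, put
\begin{equation*}
U_\nu=\frac{a_ib_j^T}{\norm{a_i}\norm{b_j}},\qquad
r_\nu(X)=\frac{a_i^TXb_j-C_{i,j}}{\norm{a_i}\norm{b_j}}=\langle U_\nu,X-X^\ast\rangle_F .
\end{equation*}
We call $W_\nu(X)=r_\nu(X)^2$ the loss of $\nu$ and write $\Wm(X)=\max_\nu W_\nu(X)$. The Kaczmarz iteration with Polyak's momentum \cite{Polyak} is
\begin{equation}\label{eq:iter}
X^{(k+1)}=X^{(k)}-\alpha\,r_{\nu_k}(X^{(k)})\,U_{\nu_k}+\beta\,(X^{(k)}-X^{(k-1)}).
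\end{equation}
Let $\Lc$ be the span of the matrices $U_\nu$, which contains $X^\ast$. Convergence rates will be expressed through
\begin{equation*}
d=\dim\Lc={\rm rank}(A)\,{\rm rank}(B),\qquad
\rt=\frac{\sigma_r^2(A)\sigma_r^2(B)}{\BF{A}\BF{B}},\qquad
\mu=\min_{H\in\Lc,\ \bF{H}=1}\ \max_\nu\,\langle U_\nu,H\rangle_F^2 .
\end{equation*}
Clearly $\rt\leq1/d$. Since a maximum dominates a weighted mean, we also have $\rt\leq\mu\leq1$.

For $\alpha=1$ and $\beta=0$, the random selection of Strohmer and Vershynin \cite{SV} has convergence factor $1-\rt$, and the maximal distance rule has factor $1-\mu$ \cite{Nutini}. Bai and Wu \cite{BW1,BW2} combined greed with randomization, and Wu, Liu, and Zuo \cite{WLZ} carried their relaxed rule over to \eqref{eq:AXB}. Wu, Zhou, and Tian \cite{WZT} used this rule in \eqref{eq:iter}, named the result PmRGRK, and proved its linear convergence by the technique of Loizou and Richt\'arik \cite{LR}; see also \cite{WZW}. Their proof needs $\beta<\rt/4$ and gives a factor larger than $1-\rt$. Su, Han, Zeng, and Xie \cite{SHZX} obtained a bound of the same type for linear systems, with better constants and valid for every realization. They noted that their factor is also inferior to the one without momentum, and described a better theoretical rate as a challenge.

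Accelerated rates are available for other schemes. The Nesterov-type methods of Lee and Sidford \cite{LS} and Liu and Wright \cite{LW} use a different recurrence and need about $\sqrt{mp/\rt}$ steps on \eqref{eq:AXB}. Sampling based on leverage scores lowers such counts to about $\sqrt{d/\rt}$ \cite{Agarwal}. These bounds do not involve the greedy constant $\mu$. The accelerated semi-greedy coordinate method of \cite{LFM} drives its momentum by a separate, randomly chosen coordinate. For Polyak's recurrence with independent sampling, a single row per step does not yield acceleration in general \cite{Kidambi}, and the positive results rely on mini-batches \cite{BCW,GD}. The recent bound of Garg and Derezi\'nski \cite{GD} is about $1/(b\rt)+1/\sqrt{\rt}$ steps with batch size $b$, which still amounts to at least $1/\rt$ rows.

In this work we keep the iteration \eqref{eq:iter}, with constant $\alpha$ and $\beta$ and a single index pair per step, and we change how the pair is sampled. Our main result, Theorem \ref{thm:main}, states that with high probability
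\begin{equation*}
\Wm(X^{(k)})\leq9\beta^{k-1}\Wm(\bar X),\qquad \beta=\big(1-\sqrt{\alpha\mu/2}\,\big)^2,
\end{equation*}
where $\bar X$ is the initial guess and $1/\alpha$ equals $d$ up to constant and logarithmic factors. Up to such factors, the number of iterations is the first term in the chain
\begin{equation*}
\sqrt{d/\mu}\ \leq\ \sqrt{d/\rt}\ \leq\ \min\big\{\sqrt{mp/\rt},\ 1/\rt\big\}.
\end{equation*}
It is also below the count $1/\mu$ of the maximal distance rule in the ill-conditioned regime $d\mu\ll1$.

The proof bounds the probability density of the iterates instead of their expected error. It draws on several known ideas: modified Hamiltonians of symplectic schemes \cite{HLW}, exponential smoothing of a maximum \cite{Nesterov}, and densities as certificates of stability \cite{Rantzer}. Choosing random moves so as to preserve a Gibbs or Gaussian law is the principle behind the bouncy particle sampler \cite{BVD} and the balancing walk of \cite{LSS}. Our sampling weights come from a truncated Euler--Maclaurin (Todd) operator, whose leading term is the weight of Scharfetter and Gummel \cite{SG}. All the facts that we need about these objects are proved below.

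Section \ref{sec:method} recalls PmRGRK and introduces the new sampling rule. Section \ref{sec:conv} contains the convergence theorem, the iteration and operation counts, and a restarted version that works with the index set of \cite{WZT}. Section \ref{sec:lower} gives the lower bound, and Section \ref{sec:concl} closes with some open questions.

{\it Notation.} We write $[\ell]=\{1,\dots,\ell\}$. For a matrix $M$, the symbols $M^\dag$, $\sigma_r(M)$, $\norm{M}$, and $\bF{M}$ stand for the pseudoinverse, the smallest nonzero singular value, the spectral norm, and the Frobenius norm. The Frobenius inner product is $\langle\cdot,\cdot\rangle_F$, and $\norm{\cdot}$ is the Euclidean norm on vectors. Sums and maxima over $\nu$ or $\nu'$ run through $[m]\times[p]$.

\section{The balanced variant of PmRGRK}\label{sec:method}

\subsection{The PmRGRK method}

Given $\theta_0\in[0,1]$ and two initial matrices, the PmRGRK method \cite[Algorithm 2]{WZT} applies \eqref{eq:iter} with $\nu_k$ drawn, with arbitrary probabilities, from
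\begin{equation}\label{eq:Delta}
\Delta_k=\big\{\nu:\ W_\nu(X^{(k)})\geq\theta_0\Wm(X^{(k)})+(1-\theta_0)\overline W(X^{(k)})\big\},\qquad
\overline W(X)=\frac{\BF{C-AXB}}{\BF{A}\BF{B}}.
\end{equation}
The proof of \cite[Theorem 3.1]{WZT} bounds the mean squared errors by a recurrence $F_{k+1}\leq\gamma_1F_k+\gamma_2F_{k-1}$ with
\begin{equation*}
\gamma_1+\gamma_2=1-\alpha(2-\alpha)\rt+(4+\alpha-\alpha\rt)\beta+3\beta^2 .
\end{equation*}
It requires $\gamma_1+\gamma_2<1$, which forces $\beta<\rt/4$, and its convergence factor is at least $\gamma_1+\gamma_2>1-\rt$. To reach momentum parameters close to one, we exploit the freedom in the probabilities.

\subsection{The iteration as a Hamiltonian flow}

Fix $\theta\in[0,1)$, $\lambda\in(0,1/2]$, an integer $K\geq1$, and a step-size with
\begin{equation}\label{eq:alpha}
0<\alpha\leq10^{-11}\,\frac{(1-\theta)^2}{dK^4}.
\end{equation}
Throughout Sections \ref{sec:method} and \ref{sec:conv} we set
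\begin{equation}\label{eq:param}
\beta=\big(1-\sqrt{\alpha\lambda}\big)^2,\qquad \tau=\alpha^{1/2}\beta^{-1/4},\qquad s=\frac{1-\theta}{4K},\qquad R=16(K+1).
\end{equation}
It follows that
\begin{equation}\label{eq:tau}
\sqrt\alpha\leq\tau\leq3.2\cdot10^{-6}\,\frac{1-\theta}{\sqrt d\,K^2}.
\end{equation}

Let $\bar X\in\Lc\setminus\{X^\ast\}$ be an initial guess and $w=\Wm(\bar X)$. For iterates in $\Lc$, define the scaled state $Z^{(k)}=(Y^{(k)},V^{(k)})\in\Lc\times\Lc$ by
\begin{equation}\label{eq:scaled}
Y^{(k)}=\frac{X^{(k)}-X^\ast}{\sqrt{w\beta^{k-1}}},\qquad V^{(k)}=\frac{Y^{(k)}-Y^{(k-1)}}{\tau}.
\end{equation}
Let $P_\nu Y=\langle U_\nu,Y\rangle_FU_\nu$. Since $(1+\beta)/\sqrt\beta=2+\lambda\tau^2$, the iteration \eqref{eq:iter} is equivalent to
\begin{equation}\label{eq:leap}
V^{(k+1)}=V^{(k)}-\tau(P_{\nu_k}-\lambda I)Y^{(k)},\qquad Y^{(k+1)}=Y^{(k)}+\tau V^{(k+1)}.
\end{equation}
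Thus the method converges with factor $\beta$ as long as the scaled state stays bounded.

For any $Z=(Y,V)\in\Lc\times\Lc$, write
\begin{equation*}
z_\nu=\begin{pmatrix}y_\nu\\ v_\nu\end{pmatrix}=\begin{pmatrix}\langle U_\nu,Y\rangle_F\\ \langle U_\nu,V\rangle_F\end{pmatrix},\qquad
\norm{Z}_\infty=\max_\nu\norm{z_\nu},\qquad
\norm{Z}_\ast^2=\max_\nu y_\nu^2+\BF{V},
\end{equation*}
so that $\norm{Z}_\infty\leq\norm{Z}_\ast$. For $Z=Z^{(k)}$, the vectors $z_\nu$ are obtained from the residuals of $X^{(k)}$ and $X^{(k-1)}$, without knowledge of $X^\ast$.

For $c\in\{-\lambda,1-\lambda\}$, let $\vartheta_c=2\arcsin(\tau\sqrt c/2)$, which is imaginary if $c<0$, and put
\begin{equation*}
\kappa_c=\frac{\vartheta_c}{\sin\vartheta_c}=\sum_{j\geq0}\frac{(2j)!!}{(2j+1)!!}\Big(\frac{c\tau^2}{4}\Big)^j,\qquad
S_c=\kappa_c\begin{pmatrix}c&-c\tau/2\\-c\tau/2&1\end{pmatrix},\qquad
J=\begin{pmatrix}0&1\\-1&0\end{pmatrix}.
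\end{equation*}
Then $|\kappa_c-1|\leq\tau^2/3$, and so $\norm{S_c-{\rm diag}(c,1)}\leq\tau^2/3+(1+\tau^2/3)|c|\tau/2$. Hence $S=S_{-\lambda}$ and $Q=S_{1-\lambda}-S_{-\lambda}$ satisfy
\begin{equation}\label{eq:SQ}
\norm{S-{\rm diag}(-\lambda,1)}\leq\tau,\qquad \norm{Q-{\rm diag}(1,0)}\leq\tau .
\end{equation}
With $h(z)=z^TQz$, we define the energy of the index pair $\nu$ as
\begin{equation*}
E_\nu(Z)=\kappa_{-\lambda}\big(\BF{V}-\lambda\BF{Y}+\lambda\tau\langle Y,V\rangle_F\big)+h(z_\nu).
\end{equation*}
Let $\Phi_\nu^t$ be the flow on $\Lc\times\Lc$ of the linear Hamiltonian system
\begin{equation}\label{eq:ham}
\dot Y=\tfrac\tau2\nabla_VE_\nu,\qquad \dot V=-\tfrac\tau2\nabla_YE_\nu .
\end{equation}

\begin{proposition}\label{prop:flow}
The flow $\Phi_\nu^t$ preserves $E_\nu$ and Lebesgue measure, and \eqref{eq:leap} reads $Z^{(k+1)}=\Phi_{\nu_k}^1Z^{(k)}$. Along $\Phi_\nu^t$ we have
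\begin{equation}\label{eq:coord}
\dot z_{\nu'}=\tau J\big(Sz_{\nu'}+\langle U_\nu,U_{\nu'}\rangle_F\,Qz_\nu\big)\quad\text{for every }\nu' .
\end{equation}
The solutions of \eqref{eq:coord} are entire functions of $t$, and for all complex $t$,
\begin{equation}\label{eq:move}
\norm{z_{\nu'}(t)-z_{\nu'}(0)}\leq(e^{3\tau|t|}-1)\norm{Z(0)}_\infty .
\end{equation}
\end{proposition}

\begin{proof}
Every Hamiltonian flow preserves its energy and Lebesgue measure. In an orthonormal basis of $\Lc$ containing $U_\nu$, the system \eqref{eq:ham} splits into planar systems $\dot z=\tau JS_cz$, with $c=1-\lambda$ for $U_\nu$ and $c=-\lambda$ for the other basis elements. This gives \eqref{eq:coord}. The matrix $N_c=\tau JS_c/\kappa_c$ satisfies $N_c^2=-c\tau^2(1-c\tau^2/4)I=-\sin^2\vartheta_c\,I$. Therefore
\begin{equation*}
\exp(\tau JS_c)=\cos\vartheta_c\,I+N_c=\begin{pmatrix}1-c\tau^2&\tau\\-c\tau&1\end{pmatrix},
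\end{equation*}
which is the corresponding block of \eqref{eq:leap}. By \eqref{eq:SQ}, the right-hand side of \eqref{eq:coord} has norm at most $3\tau\norm{Z}_\infty$, so \eqref{eq:move} follows from the exponential series.
\end{proof}

\subsection{The balanced PmRGRK method}

Define the smoothed maximal energy and its weights by
\begin{equation}\label{eq:E}
E(Z)=s\ln\sum_\nu e^{E_\nu(Z)/s},\qquad
\omega_\nu(Z)=e^{(E_\nu(Z)-E(Z))/s}=\frac{e^{h(z_\nu)/s}}{\sum_{\nu'}e^{h(z_{\nu'})/s}} .
\end{equation}
Since $h(z_\nu)\approx y_\nu^2$, the weights $\omega_\nu$ are a soft form of the maximal distance rule. We multiply them by a correction that depends on how the losses are changing. Let
\begin{equation*}
\psi(x)=\frac{x}{1-e^{-x}},\qquad\psi(0)=1 .
\end{equation*}
For a positive smooth function $f$ of a real variable, define
\begin{equation}\label{eq:T}
T_f(t,x)=\sum_{j=0}^K\frac{\psi^{(j)}(x)}{j!}\,(\partial_t-x)^jf(t),\qquad
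(\Tc f)(t)=T_f\Big(t,\frac{f'(t)}{f(t)}\Big).
\end{equation}
The map $\Tc$ commutes with translations in $t$ and with multiplication by positive constants. The correction at the state $Z$ is
\begin{equation}\label{eq:Psi}
\Psi_\nu(Z)=(\Tc e^{\varphi_\nu})(0),\qquad\text{where}\quad
\varphi_\nu(t)=(d+1)\ln\frac{\omega_\nu(\Phi_\nu^tZ)}{\omega_\nu(Z)} .
\end{equation}
By \eqref{eq:coord} and \eqref{eq:E}, it depends on $Z$ only through the vectors $z_{\nu'}$. Lemma \ref{lem:inv} below shows that it is positive when $\norm{Z}_\infty\leq4$, so Algorithm \ref{alg} is well defined.

\begin{algorithm}[!htb]
\caption{The balanced PmRGRK method}\label{alg}
\begin{algorithmic}[1]
\Require $A$, $B$, $C$, a guess $\bar X\in\Lc$ with $w=\Wm(\bar X)>0$, parameters $\theta,\lambda,K,\alpha,\beta$ as in \eqref{eq:alpha}--\eqref{eq:param}, a failure probability $\eta\in(0,1)$, and the maximum iteration number $\ell$.
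\State draw independent $\Xi_0,\Xi_1\in\Rc^{m\times p}$ with independent standard normal entries, and set
\[
X^{(j)}=\bar X+\delta\,\frac{A^T\Xi_jB^T}{\bF{A}\bF{B}}\quad(j=0,1),\qquad \delta=\frac{\sqrt{\alpha\eta w}}{60};
\]
\For{$k=1,2,\dots,\ell$}
\State if $\norm{Z^{(k)}}_\infty>3$, report failure and return $\bar X$;
\State if $k=\ell$, return $X^{(\ell)}$;
\State form the index set $\Gamma_k=\{\nu:\ W_\nu(X^{(k)})\geq\Wm(X^{(k)})-(1-\theta)\beta^{k-1}w\}$;
\State draw $\nu_k\in\Gamma_k$ with probability proportional to $\omega_\nu(Z^{(k)})\Psi_\nu(Z^{(k)})$;
\State compute $X^{(k+1)}$ by \eqref{eq:iter};
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{remark}
The leading term of $\Psi_\nu$ is $\psi(\varphi_\nu'(0))$, and $\psi$ is increasing. Among the pairs with nearly maximal loss, the rule thus prefers those whose loss is growing fastest. This preference damps the motion, and it is calibrated to offset the energy that random selection adds.
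\end{remark}

Two properties of $E$ and $\varphi_\nu$ will be needed.

\begin{proposition}\label{prop:energy}
If $\lambda\leq\mu/2$, then $\frac13\norm{Z}_\ast^2\leq E(Z)\leq(1+2\tau)\norm{Z}_\ast^2+s\ln(mp)$ for all $Z\in\Lc\times\Lc$.
\end{proposition}

\begin{proof}
The definition of $\mu$ gives $\lambda\BF{Y}\leq\frac12\max_\nu y_\nu^2$, and hence $\lambda|\langle Y,V\rangle_F|\leq\frac14\norm{Z}_\ast^2$. So the first term of $E_\nu$ differs from $\BF{V}-\lambda\BF{Y}$ by at most $\tau\norm{Z}_\ast^2$. By \eqref{eq:SQ}, also $|h(z_\nu)-y_\nu^2|\leq\tau\norm{Z}_\ast^2$. It follows that
\begin{equation*}
(\tfrac12-2\tau)\norm{Z}_\ast^2\leq\max_\nu E_\nu(Z)\leq(1+2\tau)\norm{Z}_\ast^2 .
\end{equation*}
Finally, $0\leq E-\max_\nu E_\nu\leq s\ln(mp)$.
\end{proof}

\begin{proposition}\label{prop:smooth}
If $\norm{Z}_\infty\leq4$, then each $\varphi_\nu$ extends analytically to the complex disc $|t|\leq R+1$ and satisfies $|\varphi_\nu''|\leq R^{-2}$ there. Moreover, $|\varphi_\nu'(0)|\leq d$.
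\end{proposition}

\begin{proof}
Let $R_0=4\sqrt d\,R\leq128\sqrt d\,K$. By \eqref{eq:tau}, $\tau R_0\leq s/600$. For complex $|t|\leq R_0$, formula \eqref{eq:move} gives $\norm{z_{\nu'}(t)-z_{\nu'}(0)}\leq4(e^{s/200}-1)\leq s/49$. The entire functions $D_{\nu'}(t)=h(z_{\nu'}(t))-h(z_{\nu'}(0))$ therefore obey
\begin{equation*}
|D_{\nu'}(t)|\leq(1+\tau)\frac{s}{49}\Big(8+\frac{s}{49}\Big)\leq\frac s6 .
\end{equation*}
By \eqref{eq:E} and \eqref{eq:Psi},
\begin{equation}\label{eq:phi}
\varphi_\nu(t)=-(d+1)\ln\sum_{\nu'}\omega_{\nu'}(Z)\exp\Big(\frac{D_{\nu'}(t)-D_\nu(t)}{s}\Big).
\end{equation}
The sum lies within $e^{1/3}-1<1/2$ of one. Hence $\varphi_\nu$ is analytic, with $|\varphi_\nu|\leq2d$, on $|t|\leq R_0$. Cauchy's estimates give $|\varphi_\nu'(0)|\leq2d/R_0\leq d$, and $|\varphi_\nu''(t)|\leq16d/R_0^2=R^{-2}$ for $|t|\leq R_0/2$. Since $R_0/2\geq R+1$, the proof is complete.
\end{proof}

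\section{Convergence analysis}\label{sec:conv}

We begin with two lemmas. The first says that a unit backward difference of $\Tc f$ reproduces the derivative of $f$, up to an error that is exponentially small in $K$. We use the following properties of $\psi(x)=\frac x2+\frac x2\coth\frac x2$ for real $x$:
\begin{equation}\label{eq:psi1}
\psi(-x)=e^{-x}\psi(x)=\psi(x)-x,\qquad 1+\frac x2\leq\psi(x)\leq1+|x| .
\end{equation}
Moreover, $1/\psi(x)=\int_0^1e^{-xt}\,dt$, and ${\rm Re}\,e^{-\zeta t}\geq e^{-1}\cos1>1/6$ for complex $|\zeta|\leq1$ and $t\in[0,1]$. Together with Cauchy's estimate, this gives
\begin{equation}\label{eq:psi2}
|\psi(x+\zeta)|\leq6\psi(x)\quad(|\zeta|\leq1),\qquad |\psi^{(j)}(x)|\leq6\,j!\,\psi(x)\quad(j\geq0).
\end{equation}

\begin{lemma}\label{lem:todd}
Let $\varphi$ be analytic on the disc $|t|\leq R+1$ and real on the real axis, with $\varphi(0)=0$ and $|\varphi''|\leq R^{-2}$. Put $f=e^\varphi$ and $x_0=\varphi'(0)$. Then
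\begin{gather}
\tfrac12\psi(\varphi'(t))f(t)\leq(\Tc f)(t)\leq2\psi(\varphi'(t))f(t)\qquad(-1\leq t\leq0),\label{eq:todd1}\\
\big|(\Tc f)(0)-(\Tc f)(-1)-x_0\big|\leq3\cdot16^{-K}\psi(-x_0).\label{eq:todd2}
\end{gather}
\end{lemma}

\begin{proof}
The interval $I_\varphi=\varphi'([-1,0])$ has length at most $R^{-2}$. For $t\in[-1,0]$, $x\in I_\varphi$, and complex $|\zeta|\leq R$, Taylor's formula gives $|\varphi(t+\zeta)-\varphi(t)-x\zeta|\leq R^{-1}+1/2<\ln2$. Thus
\begin{equation}\label{eq:f2}
|f(t+\zeta)e^{-x\zeta}|\leq2f(t).
\end{equation}
Cauchy's estimate at $\zeta=0$ yields
\begin{equation}\label{eq:der}
|(\partial_t-x)^jf(t)|\leq2\,j!\,R^{-j}f(t)\leq2\cdot16^{-j}f(t)\qquad(0\leq j\leq K+1).
\end{equation}

Take $x=\varphi'(t)$ in \eqref{eq:T}. The term $j=0$ is $\psi(x)f(t)$, and the term $j=1$ vanishes. By \eqref{eq:psi2} and \eqref{eq:der}, the moduli of the other terms add up to at most $12\psi(x)f(t)\sum_{j\geq2}16^{-j}=\psi(x)f(t)/20$. This proves \eqref{eq:todd1}.

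For \eqref{eq:todd2}, we first replace $\varphi'(-1)$ by $x_0$. The derivative of \eqref{eq:T} in $x$ telescopes to
\begin{equation*}
\partial_xT_f(t,x)=\frac{\psi^{(K+1)}(x)}{K!}(\partial_t-x)^Kf(t).
\end{equation*}
For $x\in I_\varphi$ we have $|\psi^{(K+1)}(x)|\leq36(K+1)!\,\psi(x_0)$ by \eqref{eq:psi2}, and $f(-1)\leq2e^{-x_0}$ by \eqref{eq:f2}. With \eqref{eq:der} and \eqref{eq:psi1}, we obtain
\begin{equation}\label{eq:shift}
|(\Tc f)(-1)-T_f(-1,x_0)|\leq\frac{144(K+1)}{R^2}\,16^{-K}\psi(-x_0)\leq0.3\cdot16^{-K}\psi(-x_0).
\end{equation}

It remains to bound $\Lambda(f)=T_f(0,x_0)-T_f(-1,x_0)-f'(0)$. With $x_0$ fixed, $\Lambda$ is a linear functional on smooth functions. If $j\leq K$, the Leibniz rule shows that $T_f(t,x)=\partial_x^j(\psi(x)e^{xt})$ for the function $f(t)=t^je^{xt}$. Since $\psi(x)(1-e^{-x})=x$, it follows that $\Lambda(t^je^{x_0t})=0$.

Now let $u(t)=e^{-x_0t}f(t)$, and let $u_K$ be $u$ minus its Taylor polynomial of degree $K$ at zero. Then $\Lambda(f)=\Lambda(e^{x_0t}u_K)$. By \eqref{eq:f2} and \eqref{eq:der}, $|u^{(K+1)}|\leq4\cdot16^{-K-1}$ on $[-1,0]$. So for $j\leq K$ we have $u_K^{(j)}(0)=0$ and $|u_K^{(j)}(-1)|\leq4\cdot16^{-K-1}/(K+1-j)!$. Consequently,
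\begin{equation*}
|\Lambda(f)|=\Big|e^{-x_0}\sum_{j=0}^K\frac{\psi^{(j)}(x_0)}{j!}u_K^{(j)}(-1)\Big|
\leq24(e-1)\,16^{-K-1}\psi(-x_0)\leq2.6\cdot16^{-K}\psi(-x_0).
\end{equation*}
Adding \eqref{eq:shift} proves \eqref{eq:todd2}.
\end{proof}

The second lemma provides an almost invariant density for the scaled iteration. Define
\begin{equation*}
g(Z)=e^{-dE(Z)/s},\qquad G_\nu(Z)=g(Z)\,\omega_\nu(Z)\,\Psi_\nu(Z),\qquad G(Z)=\sum_\nu G_\nu(Z).
\end{equation*}

\begin{lemma}\label{lem:inv}
Let $\norm{Z}_\infty\leq4$. Then $G_\nu(Z)>0$ and $G_\nu(\Phi_\nu^{-1}Z)>0$ for every $\nu$, and
\begin{gather}
G_\nu(Z)\leq4d\,\omega_\nu(Z)g(Z),\qquad \tfrac12g(Z)\leq G(Z)\leq4d\,g(Z),\label{eq:G}\\
\sum_\nu G_\nu(\Phi_\nu^{-1}Z)\leq(1+6\cdot16^{-K})\,G(Z).\label{eq:inv}
\end{gather}
\end{lemma}

\begin{proof}
Functions written without an argument are evaluated at $Z$. Put $x_\nu=\varphi_\nu'(0)$. Since $E_\nu$ is constant along $\Phi_\nu^t$, formulas \eqref{eq:ham} and \eqref{eq:E} give
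\begin{equation*}
x_\nu=-\frac{(d+1)\tau}{2s}\big(\langle\nabla_YE,\nabla_VE_\nu\rangle_F-\langle\nabla_VE,\nabla_YE_\nu\rangle_F\big).
\end{equation*}
As $\sum_\nu\omega_\nu\nabla E_\nu=\nabla E$, we obtain the exact cancellation
\begin{equation}\label{eq:cancel}
\sum_\nu\omega_\nu x_\nu=0 .
\end{equation}

Next, the identity $g\,\omega_\nu=\omega_\nu^{d+1}e^{-dE_\nu/s}$ holds at every state. Using the conservation of $E_\nu$ again, we find that $(g\,\omega_\nu)(\Phi_\nu^tZ)=g\,\omega_\nu\,e^{\varphi_\nu(t)}$. Since $\Tc$ commutes with translations and with positive constants,
\begin{equation*}
G_\nu(\Phi_\nu^tZ)=g\,\omega_\nu\,(\Tc e^{\varphi_\nu})(t)\qquad(t\in\Rc).
\end{equation*}

By Proposition \ref{prop:smooth}, Lemma \ref{lem:todd} applies to each $\varphi_\nu$. The positivity claims follow from \eqref{eq:todd1}. So do the upper bounds in \eqref{eq:G}, because $\psi(x_\nu)\leq1+d\leq2d$. From \eqref{eq:todd1}, \eqref{eq:psi1}, and \eqref{eq:cancel}, we also get
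\begin{equation*}
2G\geq g\sum_\nu\omega_\nu\psi(x_\nu)=g\sum_\nu\omega_\nu\psi(-x_\nu)\geq g .
\end{equation*}
Finally, \eqref{eq:todd2} and \eqref{eq:cancel} yield
\begin{equation*}
\sum_\nu G_\nu(\Phi_\nu^{-1}Z)\leq G-g\sum_\nu\omega_\nu x_\nu+3\cdot16^{-K}g\sum_\nu\omega_\nu\psi(-x_\nu)\leq(1+6\cdot16^{-K})\,G.\qedhere
\end{equation*}
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let \eqref{eq:AXB} be consistent, $\bar X\in\Lc\setminus\{X^\ast\}$, $\theta\in[0,1)$, $\eta\in(0,1)$, and $0<\lambda\leq\mu/2$. Suppose that the step-size $\alpha$ and the positive integers $K$ and $\ell$ satisfy
\begin{equation}\label{eq:cond}
0<\alpha\leq10^{-11}\,\frac{(1-\theta)^2}{dK^4},\qquad K\geq\ln\frac{mp\,\ell}{\alpha\eta\rt},
\end{equation}
and let $\beta=(1-\sqrt{\alpha\lambda})^2$. Then, with probability at least $1-\eta$, Algorithm \ref{alg} does not report failure and
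\begin{equation}\label{eq:main}
\mu\,\BF{X^{(k)}-X^\ast}\leq\Wm(X^{(k)})\leq9\beta^{k-1}\Wm(\bar X)\qquad\text{for all }k\in[\ell].
\end{equation}
Moreover, its output $X^{\rm out}$ satisfies
\begin{equation}\label{eq:mean}
\Ec\big[\BF{X^{\rm out}-X^\ast}\big]\leq\Big(\frac9\mu\,\beta^{\ell-1}+\eta\Big)\BF{\bar X-X^\ast}.
\end{equation}
\end{theorem}

\begin{proof}
Put $\Theta=mp\ell/(\alpha\eta\rt)$. By \eqref{eq:cond} and $1/s\geq4K$,
\begin{equation}\label{eq:Theta}
e^{-K}\leq\Theta^{-1},\qquad e^{-1/s}\leq\Theta^{-4},\qquad 6\cdot16^{-K}\leq1/\ell,\qquad s\ln(mp)\leq1/4 .
\end{equation}
Let $\Omega=\{Z:E(Z)\leq3\}$ and $\Bc=\{Z:\norm{Z}_\infty\leq4\}$. Proposition \ref{prop:energy} gives $\norm{Z}_\infty\leq3$ on $\Omega$, and then \eqref{eq:move} gives $\Phi_\nu^1\Omega\subset\Bc$ for every $\nu$. In view of \eqref{eq:scaled}, the first assertion follows if $Z^{(1)},\dots,Z^{(\ell)}$ all lie in $\Omega$ with probability at least $1-\eta$. We prove this in three steps.

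{\it Step 1: the initial state.} Let $F_j=X^{(j)}-\bar X$ for $j=0,1$. These are independent centered Gaussian elements of $\Lc$ with $\Ec[\BF{F_j}]=\delta^2$, and their covariance on $\Lc$ is at least $\delta^2\rt\,I$. With $\bar Y=(\bar X-X^\ast)/\sqrt w$,
\begin{equation*}
Z^{(1)}=\bar Z+\frac1{\sqrt w}\Big(F_1,\ \frac{F_1-\sqrt\beta F_0}{\tau}\Big),\qquad
\bar Z=\big(\bar Y,\ \beta^{1/4}\sqrt\lambda\,\bar Y\big).
\end{equation*}
Since $\max_\nu\langle U_\nu,\bar Y\rangle_F^2=1$ and $\lambda\leq\mu/2$, we have $\norm{\bar Z}_\ast^2\leq3/2$. Also
\begin{equation*}
\Ec\big[\norm{Z^{(1)}-\bar Z}_\ast^2\big]\leq\frac{3\delta^2}{\tau^2w}\leq\frac{\eta}{1200}.
\end{equation*}
By Markov's inequality, $\norm{Z^{(1)}-\bar Z}_\ast\leq1/20$ with probability at least $1-\eta/3$. In that case $\norm{Z^{(1)}}_\ast^2\leq1.7$, and Proposition \ref{prop:energy} gives $E(Z^{(1)})\leq2$.

The affine map $(F_0,F_1)\mapsto Z^{(1)}$ has determinant of modulus $(\sqrt\beta/(\tau w))^d$. Hence $Z^{(1)}$ has a density on $\Lc\times\Lc$ bounded by
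\begin{equation*}
\varrho_0=\Big(\frac{\tau w}{2\pi\sqrt\beta\,\delta^2\rt}\Big)^d=\Big(\frac{1800\,\tau}{\pi\sqrt\beta\,\alpha\eta\rt}\Big)^d\leq(64\,\alpha\eta\rt)^{-d},
\end{equation*}
where we used \eqref{eq:tau}. On $\Bc$ we have $\bF{Y},\bF{V}\leq4/\sqrt\mu$, so ${\rm vol}(\Bc)\leq(64/\rt)^d$. Therefore
\begin{equation}\label{eq:vol}
\varrho_0\,{\rm vol}(\Bc)\leq\Theta^{2d}.
\end{equation}

{\it Step 2: sampling from all index pairs.} Consider an auxiliary Markov chain with $\widehat Z^{(1)}=Z^{(1)}$. From a state $Z\in\Omega$, it draws $\nu\in[m]\times[p]$ with probability $G_\nu(Z)/G(Z)$ and moves to $\Phi_\nu^1Z$. It is stopped on leaving $\Omega$. Let $\varrho_k$ be the sub-probability density of $\widehat Z^{(k)}$ on the event
\begin{equation*}
\mathcal A_k=\big\{E(\widehat Z^{(1)})\leq2\ \text{ and }\ \widehat Z^{(1)},\dots,\widehat Z^{(k-1)}\in\Omega\big\}.
\end{equation*}
It vanishes outside $\Bc$. Since each $\Phi_\nu^1$ preserves volume,
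\begin{equation*}
\varrho_{k+1}(Z)=\sum_{\nu:\ \Phi_\nu^{-1}Z\in\Omega}\frac{\varrho_k(\Phi_\nu^{-1}Z)}{G(\Phi_\nu^{-1}Z)}\,G_\nu(\Phi_\nu^{-1}Z).
\end{equation*}
By \eqref{eq:G}, $G\geq\frac12e^{-2d/s}$ wherever $E\leq2$, so $\varrho_1\leq2\varrho_0e^{2d/s}G$ on $\Bc$. All terms in \eqref{eq:inv} are positive. Induction and \eqref{eq:Theta} therefore give
\begin{equation*}
\varrho_k\leq2\varrho_0e^{2d/s}(1+1/\ell)^{k-1}G\leq6\varrho_0e^{2d/s}G\qquad\text{on }\Bc,\quad k\in[\ell].
\end{equation*}
On $\Bc\setminus\Omega$ we have $G\leq4d\,e^{-3d/s}$. Hence the probability that the chain starts in $\{E\leq2\}$ and leaves $\Omega$ by time $\ell$ is
\begin{equation*}
\sum_{k=1}^\ell\int_{\Bc\setminus\Omega}\varrho_k\leq24\,d\ell\,\varrho_0\,{\rm vol}(\Bc)\,e^{-d/s}\leq24\,d\ell\,\Theta^{-2d}\leq\frac\eta3 .
\end{equation*}
Here we used \eqref{eq:Theta}, \eqref{eq:vol}, and $d\ell\leq mp\ell\leq\alpha\eta\Theta$.

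{\it Step 3: restriction to the greedy set.} In the scaled variables, $\Gamma_k=\Gamma(Z^{(k)})$, where
\begin{equation*}
\Gamma(Z)=\big\{\nu:\ y_\nu^2\geq\max_{\nu'}y_{\nu'}^2-(1-\theta)\big\}.
\end{equation*}
Let $Z\in\Omega$ and $\nu\notin\Gamma(Z)$. By \eqref{eq:SQ}, $|h(z_{\nu'})-y_{\nu'}^2|\leq9\tau$ for every $\nu'$, and $18\tau\leq(1-\theta)/2$ by \eqref{eq:tau}. Thus
\begin{equation*}
\omega_\nu(Z)\leq e^{-(1-\theta)/(2s)}=e^{-2K}\leq\Theta^{-2}.
\end{equation*}
By \eqref{eq:G}, the auxiliary chain draws a pair outside $\Gamma(Z)$ with probability at most $8d\,mp\,\Theta^{-2}\leq\eta/(3\ell)$. Conditioned on drawing inside $\Gamma(Z)$, it uses exactly the distribution of Algorithm \ref{alg}. We may therefore couple the two processes so that they coincide until time $\ell$ or until the chain leaves $\Omega$, except on an event of probability at most $\eta/3$.

The three exceptional events have total probability at most $\eta$, which proves \eqref{eq:main}. Whenever no failure is reported, the test in line 3 guarantees \eqref{eq:main} for $k=\ell$. Otherwise the output is $\bar X$. Since $\Wm(\bar X)\leq\BF{\bar X-X^\ast}$, we obtain \eqref{eq:mean}.
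\end{proof}

\begin{corollary}\label{cor:count}
Let $\varepsilon\in(0,1)$ and $\lambda=\mu/2$. One can choose $\alpha$, $K$, and $\ell$ with
\begin{equation*}
K=O\Big(\ln\frac{3mp\,\ln(3/\varepsilon)}{(1-\theta)\eta\rt}\Big),\qquad
\ell=O\Big(\frac{K^2}{1-\theta}\sqrt{\frac d\mu}\ \ln\frac{9}{\mu\varepsilon}\Big)
\end{equation*}
such that $\BF{X^{\rm out}-X^\ast}\leq\varepsilon\BF{\bar X-X^\ast}$ with probability at least $1-\eta$. The implied constants are absolute.
\end{corollary}

\begin{proof}
Take $\alpha$ equal to its upper bound in \eqref{eq:cond} and $\ell=1+\lceil\ln(9/(\mu\varepsilon))/(2\sqrt{\alpha\lambda})\rceil$. Then $9\beta^{\ell-1}/\mu\leq\varepsilon$. Let $K_0$ denote the logarithm in the stated bound for $K$. Since $d\leq mp$ and $\mu\geq\rt$, the second condition in \eqref{eq:cond} has a right-hand side of at most $6\ln K+O(K_0)$. It therefore holds when $K$ is a sufficiently large absolute multiple of $\lceil K_0\rceil$.
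\end{proof}

\begin{remark}
As with other accelerated methods, the tuning needs a lower bound on a condition measure. The choice $\lambda=\rt/2$ is always admissible and gives the count $\sqrt{d/\rt}$. Rescaling or repeating equations leaves $\mu$ unchanged but can make $\rt$ arbitrarily small, and $\rt$ enters Corollary \ref{cor:count} only through a logarithm.
\end{remark}

A PmRGRK step inspects all $mp$ losses. The new rule increases this cost only by a factor of order $K^2$.

\begin{proposition}\label{prop:cost}
One iteration of Algorithm \ref{alg} can be carried out with an expected number $O(mpK^2)$ of arithmetic operations and evaluations of elementary functions.
\end{proposition}

\begin{proof}
For a fixed $\nu=(i,j)$, all the numbers $\langle U_\nu,U_{\nu'}\rangle_F$ are obtained from $Aa_i$ and $B^Tb_j$ in $O(mp)$ operations, since $n\leq\min\{m,p\}$. The same count therefore suffices to update $X^{(k)}$, the residuals, the weights $\omega_\nu$, and $\Gamma_k$. A single value $\Psi_\nu$ is computed from \eqref{eq:coord}, \eqref{eq:phi}, and \eqref{eq:T} with power series truncated at order $K$, in $O(mpK^2)$ operations.

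Only $O(1)$ such values are needed on average. In $O(mp)$ operations we compute all the numbers
\begin{equation*}
\widehat x_\nu=\frac{d+1}{s}\Big(c_\nu-\sum_{\nu'}\omega_{\nu'}c_{\nu'}\Big),\qquad c_\nu=2\tau z_\nu^TQJSz_\nu .
\end{equation*}
By \eqref{eq:coord} and $QJQ=\det(Q)J$, the functions in \eqref{eq:phi} satisfy
\begin{equation*}
D_{\nu'}'(0)=c_{\nu'}+2\tau\det(Q)\langle U_\nu,U_{\nu'}\rangle_F\,z_{\nu'}^TJz_\nu .
\end{equation*}
Here $|\det Q|\leq2\tau$ by \eqref{eq:SQ}, and $\norm{Z}_\infty\leq3$ by line 3 of the algorithm. Hence $|\varphi_\nu'(0)-\widehat x_\nu|\leq144d\tau^2/s<1$. By \eqref{eq:psi2} and \eqref{eq:todd1}, the ratio $\Psi_\nu/\psi(\widehat x_\nu)$ lies in $[1/12,12]$. We propose $\nu\in\Gamma_k$ with probability proportional to $\omega_\nu\psi(\widehat x_\nu)$ and accept it with probability $\Psi_\nu/(12\psi(\widehat x_\nu))\geq1/144$. The accepted pair has the required distribution.
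\end{proof}

The set $\Gamma_k$ uses an absolute tolerance, whereas the set $\Delta_k$ in \eqref{eq:Delta} uses a relative one. With restarts, the accelerated rate also holds for relative tolerances. Put
\begin{equation*}
\chi=\min_{X\in\Lc\setminus\{X^\ast\}}\Big(1-\frac{\overline W(X)}{\Wm(X)}\Big).
\end{equation*}

\begin{corollary}\label{cor:restart}
Let $\xi\in(0,1]$ and $\varepsilon\in(0,1)$. Run Algorithm \ref{alg} in cycles with $\theta=1-\xi/2$, $\eta=1/2$, $\lambda=\mu/2$, the largest $\alpha$ allowed by \eqref{eq:cond}, and $\ell=1+\lceil\ln18/(2\sqrt{\alpha\lambda})\rceil$, where $K=O(\ln(3mp/(\xi\rt)))$ is chosen to satisfy \eqref{eq:cond}. End a cycle as soon as $\Wm(X^{(k)})\leq w/2$, and then replace $\bar X$ by $X^{(k)}$. After a failure, keep $\bar X$. Then the following statements hold.
\begin{enumerate}
\item[(i)] The squared error is reduced by the factor $\varepsilon$ within an expected number
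\[
O\big(\xi^{-1}K^2\sqrt{d/\mu}\,\ln(2/(\mu\varepsilon))\big)
\]
of iterations.
\item[(ii)] Every selected pair satisfies $W_{\nu_k}(X^{(k)})\geq(1-\xi)\Wm(X^{(k)})$.
\item[(iii)] If $\xi\leq(1-\theta_0)\chi$, then $\nu_k\in\Delta_k$ at every step. Each cycle is then a run of the PmRGRK method of \cite{WZT} with a particular choice of its probabilities and initial matrices.
\end{enumerate}
\end{corollary}

\begin{proof}
A suitable $K$ exists as in Corollary \ref{cor:count}. Since $9\beta^{\ell-1}\leq1/2$, Theorem \ref{thm:main} shows that each cycle halves $\Wm(\bar X)$ with conditional probability at least $1/2$. On $\Lc$ we have $\mu\BF{X-X^\ast}\leq\Wm(X)\leq\BF{X-X^\ast}$, so $\lceil\log_2(1/(\mu\varepsilon))\rceil$ successful cycles suffice. This proves (i).

Before a cycle ends, $(1-\theta)\beta^{k-1}w\leq\xi w/2<\xi\Wm(X^{(k)})$, which gives (ii). Under the assumption of (iii), $\xi\Wm\leq(1-\theta_0)(\Wm-\overline W)$, so (ii) implies the inequality in \eqref{eq:Delta}.
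\end{proof}

\begin{remark}
Parts (i) and (ii) hold for all $A$ and $B$, while (iii) needs $\theta_0<1$ and $\chi>0$. By compactness, $\chi>0$ unless some $X$ has all its losses equal and nonzero. This exception almost surely does not occur when $A$ is Gaussian with $m>n\geq2$. Indeed, the first $n$ rows of $A$ then leave finitely many directions for $(X-X^\ast)b_1$, and almost surely none of them gives the same loss in the next row.
\end{remark}

\section{A lower bound}\label{sec:lower}

By \eqref{eq:main}, a successful run of Algorithm \ref{alg} keeps all losses below $9\Wm(\bar X)$. We now show that no run of \eqref{eq:iter} that starts at rest and has such a bound can improve on the order $\sqrt{d/\mu}$. On the same example, a small momentum parameter gives no acceleration.

\begin{theorem}\label{thm:lower}
Let $L\geq1$, $n\geq2$, and $0<\mu_0\leq1/(100Ln)$. There are $A,B\in\Rc^{n\times n}$ with $d=n$ and $\mu=\rt=\mu_0$, and nonzero initial matrices $X^{(0)}=X^{(1)}\in\Lc$, for which the following holds with $C=0$. Run \eqref{eq:iter} with any $\beta\in[0,1]$, any index pairs, and any step-sizes, which may vary from step to step. If
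\begin{equation*}
\Wm(X^{(j)})\leq L^2\,\Wm(X^{(1)})\quad\text{for all }j\in[k]\qquad\text{and}\qquad\bF{X^{(k)}}\leq\tfrac12\bF{X^{(1)}},
\end{equation*}
then $k\geq\frac1{13}\sqrt{d/(L\mu)}$. If in addition $\beta\leq1/2$, then $k\geq1/(128L\mu)$.
\end{theorem}

\begin{proof}
Let $\mathbf 1\in\Rc^n$ be the all-ones vector. Choose $A$ so that $AA^T$ has the eigenvalue $n\mu_0$ on $\mathbf 1$ and the eigenvalue $\gamma=n(1-\mu_0)/(n-1)\geq1$ on $\mathbf 1^\perp$. The rows of $A$ then have unit length. Take $B=e_1\mathbf 1^T$. Then $\Lc=\{xe_1^T:x\in\Rc^n\}$, $d=n$, and $\rt=\mu_0$.

For $X=xe_1^T$, let $r=Ax$, let $\bar r$ be the mean of the entries of $r$, and write $x=A^Tu$. Then $W_{(i,j)}(X)=r_i^2$, and $u=(AA^T)^{-1}r$ gives
\begin{equation}\label{eq:u}
\norm{x}^2\geq\frac{\bar r^2}{\mu_0},\qquad n\mu_0u_i=\bar r+\frac{n\mu_0}{\gamma}(r_i-\bar r).
\end{equation}
We start from $r^{(0)}=r^{(1)}=\mathbf 1$. There $\norm{x}^2=1/\mu_0$, which shows that $\mu=\mu_0$. Extend the sequence as a constant to negative times. By \eqref{eq:u} and the assumptions,
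\begin{equation}\label{eq:u2}
|\bar r^{(k)}|\leq\tfrac12,\qquad|n\mu u_i^{(j)}-\bar r^{(j)}|\leq2Ln\mu\quad(i\in[n],\ j\leq k).
\end{equation}

Let $q=\lfloor n/2\rfloor\geq n/3$, $N=\lceil(k-1)/q\rceil$, and $t_l=k-(N-l)q$, so that $t_0\leq1$ and $t_N=k$. At each step $j$, the relation $u_i^{(j+1)}-u_i^{(j)}=\beta(u_i^{(j)}-u_i^{(j-1)})$ holds for all but at most one $i$. There are $2q-1<n$ steps strictly between $t_{l-1}$ and $t_{l+1}$. Hence, for $0\leq l<N$, some $i$ satisfies the relation at all of them, and
\begin{equation*}
u_i^{(t_{l+1})}-u_i^{(t_l)}=\beta^q\big(u_i^{(t_l)}-u_i^{(t_{l-1})}\big).
\end{equation*}
Put $\epsilon_l=|\bar r^{(t_{l+1})}-\bar r^{(t_l)}|$. Then $\epsilon_{-1}=0$, and \eqref{eq:u2} gives $\epsilon_l\leq\beta^q\epsilon_{l-1}+8Ln\mu$. Therefore
\begin{equation*}
\frac12\leq\sum_{l=0}^{N-1}\epsilon_l\leq4Ln\mu\,N(N+1).
\end{equation*}
Since $Ln\mu\leq1/100$, this forces $N\geq4$, and so $N(N+1)\leq\frac{20}{9}(N-1)^2$. We conclude that
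\begin{equation*}
k>(N-1)q\geq\sqrt{\frac{n}{160L\mu}}\geq\frac1{13}\sqrt{\frac{d}{L\mu}} .
\end{equation*}
If $\beta\leq1/2$, then $\epsilon_l\leq16Ln\mu$ for all $l$. Thus $N\geq1/(32Ln\mu)$, and $k>(N-1)q\geq Nn/4\geq1/(128L\mu)$.
\end{proof}

\section{Conclusions}\label{sec:concl}

We have shown that Polyak's momentum with constant parameters accelerates a greedy randomized Kaczmarz iteration for $AXB=C$ that uses one index pair per step. The convergence factor is the momentum parameter itself. Up to logarithmic factors, the iteration count drops from $1/\rt$ to $\sqrt{d/\mu}$, and the cost of an iteration is that of PmRGRK. The same order is a lower bound for all runs that start at rest and keep their residuals bounded.

We end with three comments on the scope of these results.

(1) The theorem of \cite{WZT} allows arbitrary probabilities on the greedy set, whereas ours relies on the weights $\omega_\nu\Psi_\nu$ and on a perturbed start. We do not know whether a simpler rule, such as the leading term $\omega_\nu\psi(\varphi_\nu'(0))$ alone, gives the same rate.

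(2) The gain is in the order of the iteration count. The constant in \eqref{eq:alpha} was chosen to keep the estimates short and is far too conservative for computation, and we have not tested the method numerically. As in all greedy methods, each step inspects the whole residual. Our comparison with the non-greedy methods of \cite{Agarwal,LS,LW} therefore concerns iterations and not total work.

(3) The Nesterov variant NmRGRK of \cite{WZT} is not covered. After the scaling \eqref{eq:scaled}, each of its steps contracts volume by the factor $1-\alpha$, so Step 2 in the proof of Theorem \ref{thm:main} does not apply as it stands. We leave open whether it can also reach the order $\sqrt{d/\mu}$.

\end{document}
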